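\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\numberwithin{equation}{section}

\title{Extreme Eigenvalues of Principal Minors of Random Matrices\\ by Counting Monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an $n\times p$ matrix with independent, identically distributed, standardized entries, and let $W=X^\top X$. Under an exponential moment condition and $m=o(n/\log p)$, Hu, Keita and Fu showed that the eigenvalues of all $m\times m$ principal minors of $W/n$ are within $O_p(\sqrt{m\log p/n})$ of one. We give a short, self-contained proof that keeps their range of parameters and their constants. The maximum over all minors and all directions is controlled by one application of the Cauchy--Schwarz inequality and a count of monomials. No net, volume estimate or limit theorem is used. The same computation covers Gaussian entries, general entries, Wigner matrices, and minors of size at most $m$.
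\end{abstract}

\section{Introduction}

The extreme eigenvalues of sample covariance matrices are a classical subject of random matrix theory. For an $n\times p$ data matrix $X$ with $n$ and $p$ of the same order, \citet{Geman} found the limit of the normalized largest eigenvalue of $W=X^\top X$, and \citet{Johnstone} described its fluctuations for Gaussian data. When $p>n$ the matrix $W$ is singular, and sparse estimation relies on its small principal minors instead. The sparse Riesz condition in variable selection \citep{Zhang} and the restricted isometry property in compressed sensing \citep{CT} both ask that all minors of size at most $m$ be well conditioned.

\citet{Cai} determined the asymptotics of the extreme eigenvalues of these minors for Gaussian entries and fixed or slowly growing $m$. \citet{Hu} proved that, under an exponential moment condition and for any $m=o(n/\log p)$, these eigenvalues are $n+O_p(\sqrt{nm\log p})$. Their argument gives a leading constant that depends on the law of the entries only through its fourth moment. This is the theorem we reprove. Gumbel fluctuations for the Gaussian orthogonal ensemble are due to \citet{Feng}, and first-order limits in further regimes to \citet{Dong}.

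A single quadratic form $u^\top Wu$ is a sum of independent variables, so the work lies in treating all sparse unit vectors $u$ at once. The simplest earlier method we know is the net argument of \citet{Baraniuk} and \citet{MPT}; see also \citet[Section~5.6]{Vershynin}. One constructs a net on each coordinate sphere, bounds its size by comparing volumes, shows that the net approximates the spectral norm, and sums a scalar tail bound over all net points. To obtain their constant, \citet{Hu} also tune the mesh of the net and invoke a moderate deviation theorem. There are ways to avoid nets, but they bring in other tools. For Gaussian entries, \citet{CT} quote singular value bounds that rest on Gaussian comparison and concentration. \citet{Zhiv} uses the variational formula for entropy, with uniform measures on balls of a tuned radius. \citet{DM} bound tensor norms by high moments of spherical averages, which they evaluate through Gaussian integrals.

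Our proof replaces all of the geometry by one observation. The power $(u^\top Bu)^{q/2}$ of a random quadratic form is a polynomial in $u$, and few of its monomials survive on sparse vectors. After its coefficients are orthonormalized, the Cauchy--Schwarz inequality separates $u$ from the randomness. This gives a bound with the form of a union bound, in which the number of monomials takes the place of the number of net points (Lemma~\ref{L1}). Nothing is approximated, so there is no error to absorb and no mesh to choose. The only other input is the textbook Taylor estimate for a moment generating function (Lemma~\ref{L2}), which also underlies the scalar tail bounds in the net proofs.

The idea behind Lemma~\ref{L1} is not ours. We adapt the proof of \citet[Proposition~6]{LN}, who compare weak and strong moments of linear forms. Applied directly to the $m(m+1)/2$ entries of a minor, their inequality loses a factor of order $\sqrt{1+m/\log p}$ at the moment order needed here. Counting monomials in $u$ avoids this loss. The lemma can also be deduced from the comparison of $L^\infty$ and $L^{2k}$ norms of polynomials on the sphere by \citet{Barvinok}. Our contribution is the resulting proof of the theorem on principal minors, with its constants, which we have not seen elsewhere. None of the cited results is used in that proof.

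We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|S|$ for the cardinality of $S$. The notation $Y_n=O_p(a_n)$ means that $Y_n/a_n$ is bounded in probability, and $a_n\sim b_n$ means that $a_n/b_n\to1$.

Section~\ref{S2} defines the statistics, Section~\ref{S3} states the results, and Section~\ref{S4} proves them.

\section{Problem Setting}\label{S2}

Let $X=(x_{ij})$ be an $n\times p$ matrix with rows $\bm x_1^\top,\dots,\bm x_n^\top$, and let $W=X^\top X$. Throughout, $n\to\infty$, $p=p(n)\to\infty$ and $1\le m=m(n)\le p$. For a symmetric $p\times p$ matrix $B$ and a nonempty $S\subset\{1,\dots,p\}$, let $B_S$ be the principal minor indexed by $S$. The statistics of interest are
\[
T_{m,n,p}=\max_{|S|=m}\lambda_{\max}(W_S),\qquad
V_{m,n,p}=\min_{|S|=m}\lambda_{\min}(W_S).
\]
Define $\check T_{m,n,p}$ and $\check V_{m,n,p}$ in the same way, with $|S|\le m$ in place of $|S|=m$.

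Let $\cU$ be the set of unit vectors in $\RR^p$ with at most $m$ nonzero coordinates, and put
\[
M(B)=\max_{u\in\cU}|u^\top Bu|=\max_{|S|\le m}\|B_S\|.
\]
With $A=(W-nI)/\sqrt n$, we have
\begin{equation}\label{sandwich}
1-\frac{M(A)}{\sqrt n}\le\frac{\check V_{m,n,p}}n\le\frac{V_{m,n,p}}n
\le\frac{T_{m,n,p}}n\le\frac{\check T_{m,n,p}}n\le1+\frac{M(A)}{\sqrt n}.
\end{equation}
It therefore suffices to bound $M(A)$. For $u\in\cU$,
\[
u^\top Au=\frac1{\sqrt n}\sum_{k=1}^n\xi_k(u),\qquad\text{where }\xi_k(u)=(u^\top\bm x_k)^2-1.
\]

\section{Main Results}\label{S3}

For a fixed $\eta>0$, set $\sigma^2=\max\{\eta,\,2+(\eta-2)/m\}$ and
\begin{equation}\label{b}
b=\sigma\sqrt{2m\log p}=
\begin{cases}
\sqrt{[4(m-1)+2\eta]\log p},&0<\eta\le2,\\[2pt]
\sqrt{2\eta m\log p},&\eta>2.
\end{cases}
\end{equation}
The theorems are numbered as in \citet{Hu}. The first two use the following growth condition.

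\begin{assumption}\label{A1}
$m\log p=o(n)$.
\end{assumption}

\subsection{The Gaussian case}

\begin{theorem}\label{T1}
Let the $x_{ij}$ be independent $N(0,1)$ variables, and let Assumption~\ref{A1} hold. Then $\E e^{t_0|\xi_1(u)|}<\infty$ for all $u\in\cU$ and $0<t_0<1/2$, and both $T_{m,n,p}/n$ and $V_{m,n,p}/n$ are
\[
1+O_p\Big(2\sqrt{m\log p/n}\Big).
\]
\end{theorem}

\subsection{The general case}

\begin{assumption}\label{A2}
The $x_{ij}$ are i.i.d.\ with mean $0$, variance $1$ and $\operatorname{var}(x_{ij}^2)=\eta>0$. There are constants $t_0>0$ and $K<\infty$ such that $\sup_{u\in\cU}\E e^{t_0|\xi_1(u)|}\le K$.
\end{assumption}

The next statement is the main theorem.

\begin{theorem}\label{T2}
Under Assumptions~\ref{A1} and~\ref{A2}, for every fixed $c>1$,
\begin{equation}\label{tail}
\bbP\big(M(A)\ge cb\big)\le p^{-(c^2-1+o(1))m}\longrightarrow0.
\end{equation}
Consequently, with probability tending to one,
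\[
1-\frac{cb}{\sqrt n}\le\frac{V_{m,n,p}}n\le\frac{T_{m,n,p}}n\le1+\frac{cb}{\sqrt n},
\]
and both $T_{m,n,p}/n$ and $V_{m,n,p}/n$ are $1+O_p(b/\sqrt n)$.
\end{theorem}

By \eqref{sandwich}, the smaller minors need no further argument.

\begin{corollary}\label{C1}
The conclusions of Theorems~\ref{T1} and~\ref{T2} also hold for $\check T_{m,n,p}$ and $\check V_{m,n,p}$.
\end{corollary}

\begin{remark}
We take $t_0$ and $K$ to be independent of $n$. For a fixed law of the entries this is no restriction, by a standard sub-Gaussian computation. The choice $u=e_1$ gives $L=\E e^{ax_{11}^2}<\infty$ for some $a>0$, so $\E x_{11}^{2k}\le k!\,L/a^k$. Put $\kappa=4L/a$. Jensen's inequality and $(2k)!\ge(k!)^2$ give
\[
\E e^{sx_{11}}\le\E\cosh\big(s(x_{11}-x_{12})\big)\le\E\cosh(2sx_{11})\le e^{\kappa s^2}.
\]
Hence $\E e^{s\zeta}\le e^{\kappa s^2}$ for $\zeta=u^\top\bm x_1$ and every unit vector $u$. With an independent standard normal $g$ and $t_0=1/(8\kappa)$, we get $\E e^{t_0\zeta^2}=\E e^{\sqrt{2t_0}\,g\zeta}\le\E e^{g^2/4}=\sqrt2$. Thus $K=\sqrt2\,e^{t_0}$ works for all $m$ and $p$.
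\end{remark}

\subsection{Wigner matrix case}

Let $\tilde W=(\tilde w_{ij})$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, with law $N(0,\eta)$ on the diagonal and $N(0,1)$ above it. Put $\tilde T_{m,p}=\max_{|S|=m}\lambda_{\max}(\tilde W_S)$ and $\tilde V_{m,p}=\min_{|S|=m}\lambda_{\min}(\tilde W_S)$.

\begin{theorem}\label{T3}
Let $p\to\infty$, with $1\le m\le p$ arbitrary. For every fixed $c>1$, the bound \eqref{tail} holds with $\tilde W$ in place of $A$. In particular,
\[
\bbP\big(-cb\le\tilde V_{m,p}\le\tilde T_{m,p}\le cb\big)\longrightarrow1.
\]
\end{theorem}

\begin{remark}
The estimates in \citet{Hu} are also made for $c=1+\delta>1$. Their Theorem~3, and the probability displays that accompany their Theorems~1 and~2, are nevertheless printed with $c=1$. We do not prove those endpoint statements, because they are false in general. The statements of their Theorems~1 and~2 are unaffected.

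In the Wigner case, let $\eta=2$ and fix $m\ge3$. By \citet[Theorem~1]{Feng}, $\tilde T_{m,p}^2-4m\log p-2(m-2)\log\log p$ converges in distribution to a Gumbel law. Since $\tilde T_{m,p}\ge\max_i\tilde w_{ii}>0$ with probability tending to one, $\bbP(\tilde T_{m,p}>b)\to1$.

In the Gaussian Wishart case, let $m=1$ and $p=\lceil e^{\sqrt n}\rceil$, so that Assumption~\ref{A1} holds. By Stirling's formula, the $\chi_n^2$ density at $n(1+y)$ is $n^{-1/2}\exp\{-ny^2/4+ny^3/6+O(1)\}$ for $y=O(n^{-1/4})$. Integrating over an interval of length one gives
\[
p\,\bbP\big(\chi_n^2>n+2\sqrt{n\log p}\big)\ge n^{-1/2}\exp\{\tfrac43n^{1/4}+O(1)\}\longrightarrow\infty.
\]
As $T_{1,n,p}$ is the maximum of $p$ independent $\chi^2_n$ variables, $\bbP(T_{1,n,p}/n>1+b/\sqrt n)\to1$.
\end{remark}

\section{Technical Proofs}\label{S4}

The first lemma reduces the maximum to a single direction, and the second treats that direction.

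\begin{lemma}\label{L1}
Let $q\ge2$ be even, and let $B$ be a random symmetric $p\times p$ matrix whose entries have finite $q$th moments. Then
\[
\E M(B)^q\le D\,\sup_{u\in\cU}\E(u^\top Bu)^q,\qquad\text{where }D=\binom pm\binom{q+m}m.
\]
\end{lemma}

\begin{proof}
Expand $(u^\top Bu)^{q/2}$ in monomials of degree $q$ in $u$. Those involving more than $m$ variables vanish on $\cU$. At most $D$ remain, since $m$ given variables form at most $\binom{q+m}m$ monomials of degree $q$. Let $Z_1,\dots,Z_d$, with $d\le D$, be an orthonormal basis of the span of their random coefficients in $L^2(\bbP)$. Writing these finitely many coefficients in this basis, we have, almost surely and for all $u\in\cU$ at once,
\[
(u^\top Bu)^{q/2}=\sum_{j=1}^da_j(u)Z_j
\]
with nonrandom $a_j(u)$. Orthonormality gives $\sum_ja_j(u)^2=\E(u^\top Bu)^q$, so by the Cauchy--Schwarz inequality
\[
(u^\top Bu)^q\le\E\big[(u^\top Bu)^q\big]\sum_{j=1}^dZ_j^2.
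\]
Take the supremum over $u\in\cU$ and then the expectation.
\end{proof}

\begin{lemma}\label{L2}
Under Assumption~\ref{A2}, for all $u\in\cU$ and $|t|\le t_0\sqrt n$,
\[
\E e^{t\,u^\top Au}\le\exp\Big(\frac{\sigma^2t^2}2+\frac{K|t|^3}{t_0^3\sqrt n}\Big).
\]
\end{lemma}

\begin{proof}
The terms of $\xi=\xi_1(u)=\sum_iu_i^2(x_{1i}^2-1)+2\sum_{i<j}u_iu_jx_{1i}x_{1j}$ are centered and uncorrelated. Since $1/m\le\sum_iu_i^4\le1$, the variance of $\xi$ is
\begin{equation}\label{var}
\eta\sum_iu_i^4+4\sum_{i<j}u_i^2u_j^2=2+(\eta-2)\sum_iu_i^4\le\sigma^2.
\end{equation}
For $|s|\le t_0$, the terms of order at least three in the series for $e^{s\xi}$ sum to at most $|s/t_0|^3e^{t_0|\xi|}$. Hence $\E e^{s\xi}\le1+\sigma^2s^2/2+K|s/t_0|^3$. Put $s=t/\sqrt n$, use $1+y\le e^y$, and multiply over the $n$ independent rows.
\end{proof}

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}

We start with Theorem~\ref{T2}. Let $q=2\lceil c^2m\log p\rceil$ and $t=q/(cb)$. Then $\sigma^2t^2\sim q$ by \eqref{b}. Since $\sigma^2\ge\eta$ and $q=o(n)$, we have $t=o(\sqrt n)$ and $t^3/\sqrt n=o(q)$. Lemma~\ref{L2} therefore gives
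\begin{equation}\label{mgf}
\sup_{u\in\cU}\E e^{\pm t\,u^\top Au}\le e^{q/2+o(q)}.
\end{equation}
The inequality $z\le e^{z-1}$, applied at $z=|y|/(cb)$, shows that $(y/(cb))^q\le e^{-q}(e^{ty}+e^{-ty})$ for all real $y$. By Markov's inequality, Lemma~\ref{L1} and \eqref{mgf},
\[
\bbP\big(M(A)\ge cb\big)\le D\,\sup_{u\in\cU}\E\Big(\frac{u^\top Au}{cb}\Big)^q
\le2D\,e^{-q/2+o(q)}=D\,p^{-(c^2+o(1))m}.
\]
Finally, $q/m=O(\log p)$, so $D\le p^m(e+eq/m)^m=p^{(1+o(1))m}$. This proves \eqref{tail}, and \eqref{sandwich} gives the rest of Theorem~\ref{T2}.

For standard normal entries, $\eta=2$ and $u^\top\bm x_1$ is standard normal. Thus $\E e^{t_0|\xi_1(u)|}\le e^{t_0}(1-2t_0)^{-1/2}$ for $0<t_0<1/2$. Assumption~\ref{A2} holds and $b=2\sqrt{m\log p}$, so Theorem~\ref{T1} follows from Theorem~\ref{T2}. In both cases, \eqref{tail} and \eqref{sandwich} give Corollary~\ref{C1}.\qed

\subsection{Proof of Theorem \ref{T3}}

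For $u\in\cU$, the variable $u^\top\tilde Wu$ is centered normal with the variance in \eqref{var}. Hence $\E e^{t\,u^\top\tilde Wu}\le e^{\sigma^2t^2/2}$ for every real $t$. With $q$ and $t$ as above, this gives \eqref{mgf} for $\tilde W$. The derivation of \eqref{tail} from \eqref{mgf} uses only $p\to\infty$, so it applies unchanged.\qed

\end{document}
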